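# Size-Dependent Errors and the Breakdown of Nash Equilibrium in Large Cournot Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Langevin dynamics of Marsili and Zhang for a Cournot game of $n$ players. Positions may have either sign, and the slope of the demand curve is bounded away from zero and infinity. Errors are independent and unbiased, and their amplitude grows as the power $\alpha$ of a player's position. We prove that the stationary variance of the price vanishes as $n\to\infty$ if $\alpha\le 1/2$, and grows as $n^{\alpha(2\alpha-1)/(1-\alpha)}$ if $1/2<\alpha<1$. For proportional errors ($\alpha=1$) of any sufficiently small fixed strength, a large enough market has no stationary state, and positions diverge exponentially. For linear demand of unit slope, the critical strength is asymptotic to $2\log n/(n\log\log\log n)$.

---

Independent mistakes are expected to cancel in a large market. Whether small shocks can nevertheless produce large aggregate fluctuations is an old question in economics [1]. Marsili and Zhang [2,3] approached it by adding thermal noise to gradient play in the Cournot game. They found that the restoring force on each player is only of order $1/n$, so that individual variances are of order $n$. From these "soft modes" they argued that irrationality is a relevant parameter in game theory.

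In their model, however, the amplification never reaches the aggregate. The variance of the price is of order $1/n$, as the law of large numbers would suggest. The rigorous theory of noisy learning points the same way: in strongly monotone games with bounded noise, play concentrates around the Nash equilibrium [4].

The assumption of bounded noise is restrictive, since a large firm fluctuates more than a small one. Empirically the amplitude grows roughly as the power $0.85$ of size [5]. We show that if it grows faster than the square root, *adding players makes the price fluctuate more*, without bound. If errors are proportional to size, a noise strength that vanishes as $n\to\infty$ suffices to destroy the stationary state.

Multiplicative noise is a familiar source of power laws [6,7]. Gabaix [8] showed that a given Zipf distribution of sizes slows the decay of aggregate volatility to $1/\log n$. Closest to our case $\alpha=1$ is the model of Bouchaud and Mézard [7,9]. There the coupling is cooperative and preserves positivity, so unbiased noise cannot make the system grow faster than it does without noise. Our effect comes from the competitive sign of the coupling. The errors of large players move the price, the price displaces all the small players, and some of these become the next large players.

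Player $i=1,\dots,n$ chooses a quantity $x_i\in\mathbb R$. As in [2], a negative quantity is a purchase. The utilities are

$$u_i=x_iV(\bar x),\qquad \bar x=\frac1n\sum_jx_j .$$

We call $V(\bar x)$ the price. Throughout, $V$ is $C^2$ and $-k_2\le V'\le-k_1<0$. The basic example is $V=1-\bar x$, whose unique Nash equilibrium $x_i=n/(n+1)$ attracts every noiseless trajectory exponentially.

Write $\langle u\rangle=(1+u^2)^{1/2}$. The dynamics is the Itô equation

$$dx_i=\frac{\partial u_i}{\partial x_i}\,dt+s(x_i)\,dW_i,\qquad s(x)^2=D\langle x\rangle^{2\alpha},\tag{1}$$

with $D>0$, $0\le\alpha\le1$ and independent Brownian motions $W_i$. The model of [2] is $\alpha=0$.

The soft modes are $z_i=x_i-\bar x$. Put $a=-V'(\bar x)$, $\beta=V(\bar x)-a\bar x/n$, $s_i=s(x_i)$ and $dM=n^{-1}\sum_js_jdW_j$. Then

$$d\bar x=\beta\,dt+dM,\qquad dz_i=-\frac an z_i\,dt+s_i\,dW_i-dM.\tag{2}$$

By variance rate we mean the time derivative of the quadratic variation. The variance rates of $M$ and $z_i$ are

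$$q=n^{-2}\sum_js_j^2,\qquad v_i=(1-2/n)s_i^2+q.$$

For $\alpha<1$, every power of $1+|z|^2+\bar x^2$ is a Lyapunov function, and the noise is nondegenerate. Hence there is a unique stationary law [10]. It is exchangeable and has all moments. We write $A\asymp B$ when $A/B$ lies between positive constants for all large $n$.

**Theorem 1.** *Fix $V$, $D>0$ and $0\le\alpha<1$. In the stationary state of (1),*

$$\operatorname{Var}V(\bar x)\asymp\begin{cases}n^{-(1-2\alpha)/(1-\alpha)},&0\le\alpha<1/2,\\ 1/\log n,&\alpha=1/2,\\ n^{\alpha(2\alpha-1)/(1-\alpha)},&1/2<\alpha<1.\end{cases}$$

*In the last case the large fluctuations are typical: the probability that the price lies in any given interval of length $o(\sqrt{\operatorname{Var}V(\bar x)})$ tends to zero.*

The last exponent can be guessed as follows. In a relaxation time $n$, a player reaches at most the size $X=n^{1/(2-2\alpha)}$. The common kicks $dM$ flatten the distribution of positions below $b=q^{1/2\alpha}$. Between these two scales the density is about $b^{2\alpha-1}|z|^{-2\alpha}$. Inserting this in the definition of $q$ gives $b^{2\alpha}\approx b^{2\alpha-1}X/n$, so that $b\approx X/n$. The proof must also show that the market does not spend most of its time in a quiet state without large players.

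*Proof.* Constants $c,C$ may depend on $V,D,\alpha$. Let $\mathcal L$ be the generator. We use $\mathsf E\mathcal LF=0$ for $C^2$ functions whose derivatives grow at most polynomially. Set $Q=\mathsf Eq\ge D/n$.

The identity $\mathsf E\beta=0$ gives $|\mathsf E\bar x|\le C(1+\sqrt{\operatorname{Var}\bar x})$. Also $\operatorname{Cov}(\bar x,\beta)=-Q/2$. The term $V$ contributes between $-k_2\operatorname{Var}\bar x$ and $-k_1\operatorname{Var}\bar x$ to this covariance. The term $a\bar x/n$ contributes at most $\frac{k_1}2\operatorname{Var}\bar x+Cn^{-2}$ in modulus. Together with $\mathsf E\mathcal Lz_1^2=0$, this gives

$$\operatorname{Var}V(\bar x)\asymp\operatorname{Var}\bar x\asymp Q,\qquad \mathsf E\bar x^2\le C(1+Q),\qquad \mathsf Ez_1^2\asymp n^2Q.\tag{3}$$

For an even convex $f$, stationarity gives

$$\mathsf E[z_1f'(z_1)]\asymp n\,\mathsf E[v_1f''(z_1)].\tag{4}$$

We also have

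$$v_i\le C(\langle z_i\rangle^{2\alpha}+|\bar x|^{2\alpha}+q),\qquad \langle z_i\rangle^{2\alpha}\le C(v_i+|\bar x|^{2\alpha}).\tag{5}$$

By Jensen's inequality and (3), $nQ=\mathsf Es_1^2\le C(n^2Q)^\alpha$. Thus for all $\alpha<1$,

$$Q\le Cn^{(2\alpha-1)/(1-\alpha)}=CX^{2\alpha}/n.\tag{6}$$

*The case $\alpha\le1/2$.* Here $Q$ and $\mathsf E\bar x^2$ are bounded. Take $f''(z)=\langle z\rangle^{-2\alpha}$. By (5), $\mathsf E[v_1f''(z_1)]\asymp1$, so $\mathsf E[z_1f'(z_1)]\asymp n$.

If $\alpha<1/2$, then $zf'(z)\le C|z|^{2-2\alpha}$. Hence $\mathsf Ez_1^2\ge cn^{1/(1-\alpha)}$, and (6) is sharp.

If $\alpha=1/2$, then $f'=\operatorname{arsinh}$, and Jensen's inequality gives $\mathsf E|z_1|\le Cn/\log n$. The reverse bound follows from $zf'(z)\le C|z|\log n+z^2/n^2$. Finally, $nQ=D\,\mathsf E|z_1|+O(1)$.

*The upper bound for $\alpha>1/2$.* Put $b_*=X/n$. We must show that $Q\asymp b_*^{2\alpha}$. For $b\ge1$, define the even function $f_b$ by

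$$f_b(0)=0,\qquad f_b''(z)=\frac{b^{2\alpha-1}}{b^{2\alpha}+|z|^{2\alpha}}.$$

Uniformly in $b$, we have $|f_b'|\le C$ and $c(|z|-b)\le f_b\le zf_b'\le2f_b$.

We may assume $Q\ge1$, and we take $b^{2\alpha}=Q$. By (6), $b\le CX$, that is, $b\le Cnb^{2\alpha-1}$. Then (3)–(5) give $\mathsf E|z_1|\le Cnb^{2\alpha-1}$. By (3) and Hölder's inequality,

$$nQ\le C\,\mathsf E|z_1|^{2\alpha}\le C(\mathsf E|z_1|)^{2-2\alpha}(n^2Q)^{2\alpha-1}.$$

Therefore $n^2b^{2\alpha}\le CX\,\mathsf E|z_1|\le CXnb^{2\alpha-1}$, which says $b\le Cb_*$.

The lower bound takes three steps.

*Step 1: the price is controlled by the current noise.* Let $Y=1+n^{-2}\sum_i\langle z_i\rangle^{2\alpha}$. Then $q\le C(Y+\bar x^2/n)$ and $Y\le C(1+q+\bar x^2/n)$. By (5) and Jensen's inequality,

$$\mathcal LY\le Cn^{1-1/\alpha}Y+C(|\bar x|^{2\alpha}+q)/n=o(1)\,(Y+\bar x^2).$$

For fixed $B\ge1$ it follows that

$$\mathcal L\log(BY+\bar x^2)\le o(1)+\frac CB-\frac{k_1\bar x^2}{BY+\bar x^2}.$$

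So the event $G_B=\{\bar x^2\le BY\}$ satisfies $\limsup_n\mathsf P(G_B^c)\le C/B$. On $G_B$, for large $n$,

$$Y\le C(1+q),\qquad v_i\ge c_B(\langle z_i\rangle^{2\alpha}+Y).\tag{7}$$

*Step 2: the quiet state is unstable.* Fix $1<p<\min(2\alpha,2-\alpha)$ and put

$$\theta=\frac{2-2\alpha}p,\qquad S=\sum_i\langle z_i\rangle^p,\qquad J=\sum_i\langle z_i\rangle^{p-2}v_i,\qquad w=(S/n)^{1/p}.$$

Then $\mathcal LS\ge cJ-CS/n$. By Jensen's inequality and $\sum_i\langle z_i\rangle^{2\alpha}\le S^{2\alpha/p}$, the variance rate $\Gamma$ of $S$ satisfies

$$\Gamma\le C\sum_is_i^2\big(\langle z_i\rangle^{2p-2}+w^{2p-2}\big)\le CS^{2-\theta}+Cn|\bar x|^{2\alpha}w^{2p-2}.$$

If $|\bar x|\le4w$, the last term is at most $CS^{2-\theta}$. Otherwise at least half of the players have $\langle z_i\rangle\le2w$, and hence $|x_i|\ge|\bar x|/2$. In that case $J\ge cn|\bar x|^{2\alpha}w^{p-2}$. In both cases

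$$\Gamma\le CS^{2-\theta}+CJS/n.\tag{8}$$

Apply stationarity to $\log(S_0+S)$. Since $X^{-p\theta}=1/n$, we obtain

$$\mathsf E\frac J{S_0+S}\le CS_0^{-\theta}\qquad(0<S_0\le X^p).\tag{9}$$

Let $\mu=\max_i\langle z_i\rangle$ and $\omega=(2-\alpha-p)/\alpha>0$. On $G_B$, (7) gives two lower bounds:

$$J\ge c_BS\mu^{2\alpha-2},\qquad J\ge c_B\,nY^{(p+2\alpha-2)/2\alpha}\ge c_B\,n^\omega\mu^{p+2\alpha-2}.$$

Their geometric mean with weights $1-\theta$ and $\theta$ is $J\ge c_Bn^{\omega\theta}S^{1-\theta}$. By (9),

$$\mathsf P\big(G_B,\ n^{-\omega\theta/2}S_0\le S\le S_0\big)\le C_Bn^{-\omega\theta/2}.$$

A bounded number of such intervals covers $[1,X^p]$. Hence $\mathsf P(S\le X^p)\to0$.

*Step 3: the feedback raises the noise to $b_*^{2\alpha}$.* Fix $0<\varepsilon<1$, take $b=\varepsilon b_*$, and put

$$\Phi=X+X^{1-p}S+\sum_if_b(z_i).$$

Its variance rate is at most $C(X^{2-2p}\Gamma+S^{2\alpha/p}+n|\bar x|^{2\alpha})$. By (8), this rate divided by $\Phi^2$ is at most

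$$\frac Cn\left(1+\frac{X^{1-p}J}\Phi+\frac{|\bar x|^{2\alpha}}{b_*^2}\right).$$

The upper bound already proved gives $\mathsf E|\bar x|^{2\alpha}\le Cb_*^2$. Stationarity of $\log\Phi$ therefore yields

$$\mathsf E\,\frac{X^{1-p}J+\sum_iv_if_b''(z_i)}\Phi\le\frac Cn,\tag{10}$$

with $C$ independent of $\varepsilon$.

Write $\xi_i=\langle z_i\rangle/X$, and consider the event $G_B\cap\{S\ge X^p,\ Y\le b^{2\alpha}\}$. There $v_if_b''(z_i)\ge c_BY/b$ by (7). So the numerator in (10) is at least

$$c_B\frac Xn\sum_i\big(\xi_i^{p+2\alpha-2}+\varepsilon^{-1}\xi_i^{2\alpha}\big),$$

while $\Phi\le CX\sum_i(\xi_i+\xi_i^p)$. Since $p+2\alpha-2<1<p<2\alpha$, the ratio is at least $c_BA(\varepsilon)/n$, where $A(\varepsilon)\to\infty$ as $\varepsilon\to0$. The event thus has probability at most $C_B/A(\varepsilon)$. With Steps 1 and 2, we conclude that

$$\lim_{\eta\to0}\limsup_n\mathsf P(q\le\eta b_*^{2\alpha})=0.\tag{11}$$

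In particular $Q\ge cb_*^{2\alpha}$.

Finally, for an interval $I$ choose a convex $f$ with $f''\ge1/|I|$ on $I$ and $|f'|\le1$. Stationarity of $f(\bar x)$ gives $\mathsf E[q;\bar x\in I]\le2|I|\,\mathsf E|\beta|\le C|I|b_*^\alpha$. By (11), $\mathsf P(\bar x\in I)\to0$ whenever $|I|=o(b_*^\alpha)$. ∎

The cost of these fluctuations follows from $\mathsf E\mathcal L\bar x^2=0$. The mean utility of a player is $-Q/2+O((1+Q)/n)$. For $\alpha=0$ this is the loss of order $1/n$ found in [2]. For $1/2<\alpha<1$ the loss of each player diverges.

Theorem 1 uses positions of both signs. If purchases are forbidden we prove less, but the law of large numbers still fails in the same range of $\alpha$.

**Proposition 2.** *Let $1/2<\alpha<1$, and impose $x_i\ge0$ by reflection. For every $B>0$, the stationary laws satisfy $\liminf_n\mathsf P(V(\bar x)<-B)>0$.*

*Proof.* The Lyapunov function $|x|^2$ is unaffected by the reflection, and it gives a stationary law with all moments. Define $f$ by $f(0)=0$ and

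$$f'(x)=\exp\Big(-2(B+1)\int_x^\infty s(u)^{-2}du\Big).$$

Since $\alpha>1/2$, we have $c\le f'\le1$. Here constants may depend on $B$.

The function $\Phi=n^{-1}\sum_if(x_i)$ lies between $c\bar x$ and $\bar x$, and the reflection only increases it. Its drift is at least $(B+1+V)\,n^{-1}\sum_if'(x_i)-k_2\bar x/n$. Its variance rate is at most $q\le Cn^{2\alpha-2}(1+\bar x)^2$. For large $n$, the drift of $\log(1+\Phi)$ is thus at least $c$ on $\{V\ge-B\}$ and at least $-C$ elsewhere. The stationary mean of this drift is nonpositive, and the claim follows. ∎

We return to unrestricted positions and consider proportional errors, $\alpha=1$. Second moments diverge once $D$ exceeds a multiple of $1/n$, but this says nothing about typical trajectories. Indeed an unbiased geometric Brownian motion decays almost surely at rate $D/2$, so proportional errors stabilize an isolated player. The interaction reverses this.

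**Theorem 3.** *Let $\alpha=1$, $L=\log n$ and $\ell=\log\log\log n$. There are $D_0,n_0,C>0$, depending only on $k_1,k_2$, such that the following holds for $0<D\le D_0$ and $n\ge n_0$. Put*

$$\lambda_-=D\,\frac{\ell-C}{2L}-\frac{k_2}n,\qquad\lambda_+=D\,\frac{\ell+C}{2L}-\frac{k_1}n.$$

*If $\lambda_+<0$, then (1) has a unique stationary law. If $\lambda_->0$, it has none, and from every initial condition, almost surely,*

$$\lambda_-\le\liminf_{t\to\infty}\frac{\log|x(t)|}t\le\limsup_{t\to\infty}\frac{\log|x(t)|}t\le\lambda_+,\qquad\limsup_{t\to\infty}\frac{\log|V(\bar x(t))|}t\ge\lambda_-.$$

*In particular, for $V=1-\bar x$ the transition within $0<D\le D_0$ takes place at*

$$D=(1+o(1))\,\frac{2\log n}{n\log\log\log n}.$$

The proof follows this picture, with time measured in units of $1/D$. A position of size $1$ displaces everybody else by about $1/n$. After a time $2L$, spread over a window of length $\sqrt L$, about $1/u$ of these displacements have grown to size $u$. Those with $u\gg L^{-1/2}$ peak at different times, so their effects on the market add up. Each dyadic range of sizes contributes equally, and one generation multiplies the total by about $\log L$. The growth rate is then $\log\log L/(2L)$. As for fronts with a cutoff [11], finite size enters through logarithms.

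We first treat the linear system

$$dy_i=-\kappa_t\bar y\,dt+y_i\,dW_i,\qquad\kappa\le\kappa_t\le\Lambda\kappa,\tag{12}$$

where $\kappa_t$ is any progressively measurable process. From now on $z_i=y_i-\bar y$ and $dM=n^{-1}\sum_jy_jdW_j$. We write $|\cdot|_p$ for $\ell^p$ norms and set

$$N=|z|_2,\qquad q=\frac{N^2}{n^2}+\frac{\bar y^2}n,\qquad R^2=N^2+\frac{n\bar y^2}{4\Lambda\kappa}.$$

Thus $d\bar y=-\kappa_t\bar y\,dt+dM$, and $M$ has variance rate $q$. Each $z_i$ is a martingale with variance rate $(1-2/n)y_i^2+q$.

**Proposition 4.** *There are $\kappa_0,n_0,C$, depending only on $\Lambda$, such that for $\kappa\ge\kappa_0$, $n\ge n_0$, $y(0)\ne0$ and $T=L^3$,*

$$\left|\frac1T\,\mathsf E\log\frac{R_T}{R_0}-\frac\ell{2L}\right|\le\frac CL.$$

In the proof, constants depend only on $\Lambda$, and $\kappa,n$ are large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(L^{-j})$ for every $j$, uniformly in the data. The class (12) is invariant under scaling and under restarting at a stopping time. So every estimate also holds conditionally at such times. We often use that a continuous local martingale started at $0$, with quadratic variation at most $w$, exceeds $u$ in modulus with probability at most $2e^{-u^2/2w}$.

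*A crude bound.* The quantity $N^2+n\bar y^2/\kappa$ is comparable to $R^2$ and has drift at most $2N^2$. The drift of $R^2$ is at least $n\bar y^2/4$, and its variance rate is at most $8R^2(N^2+\bar y^2)$. Hence $R^{-2}$ has drift at most $8R^{-2}$. The maximal inequality for supermartingales gives

$$\mathsf P\big(\sup_te^{-t}R_t\ge Ce^uR_0\big)\le e^{-2u},\qquad\mathsf P\big(\inf_te^{4t}R_t\le e^{-u}R_0\big)\le e^{-2u}.\tag{13}$$

In particular $\log(R_T/R_0)$ has $L^2$ norm $O(T)$. It is therefore enough to prove each bound on it outside an event of probability $O(L^{-10})$.

*The upper bound.* Let $\eta=1/\log L$ and $\varepsilon=(\ell+C_0)/L$, with $C_0$ to be chosen. Then $n^{-\varepsilon}=e^{-C_0}\eta$. Put $p=1+\varepsilon$, $\gamma=p\varepsilon/2$ and

$$\sigma^2=\frac{N^2}{n^2}+\frac{4\bar y^2}\kappa,\qquad\rho_i^2=z_i^2+\sigma^2,\qquad S=\sum_i\rho_i^p,\qquad S'=\sum_i|z_i|^{1+\eta}.$$

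The number $\rho_i$ is the Euclidean norm of $(z_i,z/n,2\bar y/\sqrt\kappa)$. On a vector with first component $h_1$ and remaining part $h_2$, the Hessian of the $p$-th power of this norm is at most

$$p\rho_i^{p-2}\big[(\varepsilon+2\sigma^2/\rho_i^2)h_1^2+3|h_2|^2\big].$$

The two parts have variance rates at most $y_i^2+q$ and $2q$. The drift of $\bar y$ contributes at most $-4p\rho_i^{p-2}\bar y^2$. Using $\varepsilon y_i^2\le\varepsilon pz_i^2+2\bar y^2$ and $\sigma^2y_i^2/\rho_i^2\le2\sigma^2+2\bar y^2$, we find that $\rho_i^p$ has drift at most

$$\tfrac p2\rho_i^{p-2}\big[\varepsilon p\rho_i^2+13N^2/n^2-\bar y^2\big].$$

Let $w=\sum_i\rho_i^{p-2}$, and note that $wN^2/n^2\le n^{-\varepsilon}N^p$. We obtain

$$\text{drift of }S\le p\gamma S+13n^{-\varepsilon}N^p-\tfrac12w\bar y^2.$$

Since $y_i^2\ge z_i^2/4$ when $|z_i|\ge2|\bar y|$, we also have

$$\text{drift of }S'\ge\frac\eta{10}\Big(S'-\sum_{|z_i|<2|\bar y|}|z_i|^{1+\eta}\Big).$$

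Now replace $y$ by $e^{-\gamma t}y$, normalize so that $S_0=1$, and stop when $S=L^{10}$. Until then $|z_i|^{1+\eta}\le e^{10}\rho_i^p$. In the last sum $\rho_i^2\le5\bar y^2+N^2/n^2$, so that sum is at most $e^{10}(5w\bar y^2+n^{-\varepsilon}N^p)$. Moreover $S'\ge N^{1+\eta}$ and $\gamma=o(\eta)$. Hence $\Psi=S-\frac12e^{-10}S'$ lies in $[S/2,S]$ and has drift at most

$$14n^{-\varepsilon}N^p-c\eta N^{1+\eta}.$$

If $N\ge L^{-3}$, then $N^{1+\eta}\ge e^{-3}N^p$, and the drift is negative for a large constant $C_0$. Otherwise it is at most $L^{-3}$. So the stopped process has $\mathsf E\Psi_T\le2$, and we stop before $T$ with probability at most $4L^{-10}$.

The quantities $S^{1/p}$ and $R$ agree within a factor $Cn$. Outside this event, therefore, $\log(R_T/R_0)\le\gamma T+CL$ for the original process. This is the upper bound.

The lower bound rests on three lemmas. The first says that large positions displace a positive fraction of the players. Let $\phi_t(\sigma)$ be the fraction of indices with $|y_i(t)|\ge\sigma$.

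**Lemma 5.** *There is $c_0>0$ such that, from any starting point, $\int_0^1\phi_t(c_0R_0/n)^3dt\ge c_0$ with probability at least $c_0$.*

*Proof.* Fix $i$ and let $w^2=z_i(0)^2+N_0^2/n^2+\bar y_0^2/\kappa$, so that $w\ge R_0/n$. Let $\omega,\nu,\mu$ be the squared $L^4$ norms of $z_i$, $N/n$ and $\bar y$. Itô's formula and the Cauchy–Schwarz inequality give

$$\omega'\le6\omega+3\nu+9\mu,\qquad\nu'\le3\nu+3\mu,\qquad\mu'\le-\kappa\mu+3\nu.$$

Gronwall's lemma for $\omega+\nu+12\mu/\kappa$ gives $\omega+\nu\le Cw^2$ on $[0,1]$. The third inequality then gives $\mu\le Cw^2/\kappa$ on $[1/2,1]$.

Let $t\in[1/2,1]$. Since $N^2$ is a submartingale,

$$\mathsf Ez_i(t)^2\ge z_i(0)^2+\frac{N_0^2}{2n^2}+\frac12\int_0^t\mathsf Ey_i^2\,ds.$$

As $\bar y=y_i-z_i$ and $\mathsf Ez_i^2$ increases, this implies $6\,\mathsf Ez_i(t)^2\ge\int_0^t\mathsf E\bar y^2ds$. The last integral is at least $c\bar y_0^2/\kappa$, because $\mathsf E\bar y_s^2\ge\bar y_0^2e^{-2\Lambda\kappa s}$. Thus $\mathsf Ez_i(t)^2\ge cw^2$.

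The Paley–Zygmund inequality gives $\mathsf P(|z_i(t)|\ge2cw)\ge2c$, with $c$ independent of $\kappa$. For large $\kappa$, $\mathsf P(|\bar y_t|\ge cw)\le c$. Hence $\mathsf P(|y_i(t)|\ge cR_0/n)\ge c$. Average over $i$ and $t$, and use Jensen's inequality and $\phi\le1$. ∎

Later movements of the price might cancel these displacements. To exclude this we use a measure of dispersion on which the common drift has no effect. Let $r_{ijk}$ be the distance of $(y_i,y_j,y_k)$ from the diagonal of $\mathbb R^3$. Then

$$|z_i-z_j|/\sqrt2\le r_{ijk}\le(z_i^2+z_j^2+z_k^2)^{1/2},\qquad n^{-2}\sum_{i<j<k}r_{ijk}\asymp|z|_1.\tag{14}$$

For a parameter $u_0$, define

$$g(u)=\frac1{\cosh(u/\sqrt L)},\qquad\psi_t(r)=r\,g(\log r-u_0-t/2),\qquad Z_t=n^{-2}\sum_{i<j<k}\psi_t(r_{ijk}).$$

The function $\psi_t$ is increasing and satisfies $\psi_t(2r)\le4\psi_t(r)$. Also $|\partial_iZ|\le1$.

**Lemma 6.** *Let $\sigma_t\ge n^{-2}$ be progressively measurable. For $t\le4L$, as long as $|y|_\infty\le n$,*

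$$CZ_t\ge Z_0+c\int_0^tn\sigma_s\,g(\log\sigma_s-u_0-s/2)\,\big(\phi_s(\sigma_s)-n^{-1/2}\big)_+^3\,ds+\mathcal M_t.$$

*Here $\mathcal M$ is a local martingale started at $0$, with variance rate at most $C\sum_iy_i^2(\partial_iZ)^2$.*

*Proof.* Consider a triple $\xi\in\mathbb R^3$ with $r>0$. Let $m$ be the median of the three numbers $|\xi_j|$. In the plane orthogonal to the diagonal, let $\nu$ be the radial unit vector and $e$ the tangential one. Then $\nabla r=\nu$ and $\nabla^2r=ee^{\mathsf T}/r$. Put $h=\sum\xi_j^2e_j^2$ and $v=\sum\xi_j^2\nu_j^2$.

Since each $e_j^2\le2/3$, we have $h\ge m^2/3$. We also have $|v-r^2|\le C(rm+m^2)$. This is clear if $\max|\xi_j|\le10m$. Otherwise $\xi$ lies in a narrow cone around a coordinate axis. There $v-r^2$ is smooth and homogeneous of degree two, and it vanishes on the axis, which gives the bound.

With $\delta=L^{-1/2}$ we have $|g'|\le\delta g$ and $|g''|\le\delta^2g$. So the drift of $\psi_t(r)$ is

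$$\frac h{2r}(g+g')+\frac{v-r^2}{2r}(g'+g'')+\frac r2g''\ \ge\ \frac{gm^2}{12r}-\frac CL\psi_t(r).$$

To justify Itô's formula at $r=0$, compose $\psi_t$ with smooth convex increasing functions that vanish near $0$ and whose derivatives increase to $1$. The times at which $r=0$ and $\xi\neq0$ have measure zero, by the occupation formula.

Group the players into shells $2^j\sigma\le|y_i|<2^{j+1}\sigma$, $j\ge0$, with $n_j$ players in shell $j$. At most $CL$ shells are occupied. A triple within shell $j$ has $m\ge2^j\sigma$ and $r\le2^{j+2}\sigma$. Since $g/r$ decreases in $r$, such a triple satisfies

$$gm^2/r\ge c\,2^{j/2}\sigma\,g(\log\sigma-u_0-t/2).$$

There are at least $(n_j-2)_+^3/6$ such triples. By Hölder's inequality, $\sum_j2^{j/2}(n_j-2)_+^3\ge c(n\phi_t(\sigma)-CL)_+^3$. Sum over triples and use the integrating factor $e^{Ct/L}$. ∎

**Lemma 7.** *Let $K=(\log L)^3$. Suppose that $|z(0)|_1=1$ and $|\bar y_0|\le n^{-0.9}$, and let $\zeta$ be the first time that $|z|_1=e^K$. Then w.o.p. $\zeta\le2LK/(\ell-C)$ and $|\bar y_\zeta|\le3n^{-0.9}$.*

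*Proof.* Stop at $\zeta$, at time $L^2$, or when $|\bar y|=3n^{-0.9}$, whichever comes first. Before stopping,

$$|y|_2^2\le2e^{2K},\qquad|y|_1\le4n^{0.1}.$$

Hence $\sup|M|\le n^{-0.9}/2$ w.o.p. The drift of $\bar y$ points towards $0$, so $|\bar y_t|\le|\bar y_0|+2\sup|M|$. Thus w.o.p. the third way of stopping does not occur. Each assertion below is understood to hold unless we have already stopped.

Put $h=\lceil(\log L)^2\rceil$ and $H=\lceil\sqrt L\rceil$. Say that there is a *wave of mass $A$ at level $\lambda$* if

$$|\lambda+L/2|\le5K\sqrt L\qquad\text{and}\qquad\sum_{i:\ \lambda\le\log|z_i|<\lambda+\sqrt L}|z_i|\ge A.$$

*Step 1: w.o.p. $N\ge e^{-h}$ at some time before $4L$.* By (14), the triples with $c/n\le r_{ijk}\le1$ initially contribute at least $c$ to $n^{-2}\sum r_{ijk}$. Averaging over $u_0\in[-L,0]$, we find $u_0$ with $Z_0\ge c/L$.

While $N\le e^{-h}$, the martingale in Lemma 6 has variance rate at most $Ce^{-2h}$. If this lasted until time $4L$, then w.o.p. $Z_{4L}\ge c/L$. But at that time $u_0+t/2\ge L$ and all $r_{ijk}\le1$, so $Z_{4L}\le Ce^{K-\sqrt L}$. This is a contradiction.

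*Step 2: large positions create a wave.* Let $s$ be a stopping time, and let $b\in[e^{-K},e^K]$ be known at time $s$. Put

$$b_k=\min(R_{s+k},b),\qquad\Sigma=\sum_{0\le k<H}b_k.$$

We claim that w.o.p., if $\Sigma\ge hb$, there is a wave of mass $c\Sigma$ at time $s+L$.

Let $B_k$ be the indicator of the event $\int_{s+k}^{s+k+1}\phi_t(c_0b_k/n)^3dt\ge c_0$. By Lemma 5, the partial products of $\exp[(b_k/b)(c_0/2-B_k)]$ form a supermartingale. So, outside an event of probability $e^{-c_0h/4}$,

$$\sum_kb_kB_k\ge\frac{c_0}2\Sigma-\frac{c_0}4hb\ge\frac{c_0}4\Sigma.$$

The terms with $b_k<e^{-2K}$ sum to $o(b)$ and can be discarded.

Apply Lemma 6 from time $s$ with $u_0=-L$, taking $\sigma_t=c_0b_k/n$ on each retained interval $[s+k,s+k+1)$. The factor $g$ is at least $1/2$ there. We get $CZ\ge c\Sigma+\mathcal M$ at time $s+L$.

To bound $\mathcal M$, split the players at $|y_i|=n^{-1/4}$. Those below contribute at most $Cn^{-1/4}|y|_1\le Cn^{-0.15}$ to its variance rate. For a player $i$ above, note that all but $8n^{0.35}$ indices $j$ have $|y_j|\le n^{-1/4}/2$. A triple containing $i$ and such a $j$ has $r\ge n^{-1/4}/3$. The centre of the weight $g$ stays below $-L/2$, so $|\partial_iZ|\le Ce^{-\sqrt L/4}$. It follows that $|\mathcal M|\le e^{-\sqrt L/8}$ w.o.p. Hence $Z\ge c\Sigma\ge e^{-K}$ at time $s+L$.

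At that time let $A_j$ be the sum of the $|z_i|$ with $j\sqrt L\le\log|z_i|+L/2<(j+1)\sqrt L$. By (14), $Z\le C\sum_je^{-|j|}A_j$. So some $j$ has $A_j\ge cZe^{|j|/2}$. Since $A_j\le e^K$, this $j$ satisfies $|j|\le5K$. The claim follows.

*Step 3: a wave creates large positions.* Suppose there is a wave of mass $A\ge e^{-K/2}$ at level $\lambda$, and reset the clock to $0$. Take $s=-2\lambda$ and $b=AL^{-1/4}$. We claim that w.o.p.

$$\Sigma\ge cA\log L.\tag{15}$$

The players in the wave have $n^{-0.6}\le|z_i(0)|\le n^{-0.4}$. Select a set $I$ of them with total mass between $A$ and $2A$. Let $G_i(t)=e^{W_i(t)-t/2}$. Then

$$d(z_i/G_i)=G_i^{-1}\big[\bar y\,dW_i-dM+(y_i/n-\bar y)\,dt\big].$$

Until $G_i$ falls to $n^{-0.1}$, the drift is $O(n^{-0.8})$ and the variance rate is $O(n^{-1.6})$. So w.o.p., simultaneously for all $i\in I$, the ratio $z_i/G_i$ changes by at most $n^{-0.7}$ up to the earlier of that time and $2L$. Define

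$$\xi_{ik}=|z_i(0)|G_i(s+k),\qquad X_{ik}=\min(\xi_{ik},b)\,\mathbf 1\Big\{\inf_{t\le s+k}G_i(t)>n^{-0.1}\Big\},\qquad Y=\sum_{k<H}\max_{i\in I}X_{ik}.$$

Then $\Sigma\ge Y/2$ w.o.p., and the vectors $(X_{ik})_k$ are independent for different $i$.

Let $\mathsf P^*$ be the measure with density $G_i(s+k)$. Under it $\log G_i$ has drift $1/2$, so the indicator vanishes with probability at most $n^{-0.1}$. Also $\log\xi_{ik}$ is Gaussian, with mean in $[0,2\sqrt L]$ and variance in $[L/2,2L]$. Its density is at most $CL^{-1/2}$ everywhere and at least $cL^{-1/2}$ on $[-2K,2K]$.

For $AL^{-1/2}\le u\le b$, restricting to $u\le\xi_{ik}\le eu$ gives

$$\mathsf P(X_{ik}\ge u)\ge\frac{c|z_i(0)|}{u\sqrt L},\qquad\text{hence}\qquad\mathsf P\big(\max_iX_{ik}\ge u\big)\ge\frac{cA}{u\sqrt L}.$$

Integrating over $u$ and summing over $k$, we obtain $\mathsf EY\ge cA\log L$.

Removing player $i$ lowers $Y$ by at most $\Delta_i=\sum_kX_{ik}$. Using $\min(\xi,b)\le\sqrt{b\xi}$ and $\mathsf E\sqrt{G_i(t)}=e^{-t/8}$, we get

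$$\mathsf E\Delta_i^2\le C\sum_k\mathsf E\big[\min(\xi_{ik},b)\sqrt{b\xi_{ik}}\big]=Cb|z_i(0)|\sum_k\mathsf E^*e^{-|\log(\xi_{ik}/b)|/2}\le Cb|z_i(0)|.$$

Reveal the players one at a time. The $i$-th martingale increment $d_i$ of $Y$ is a variable with values in $[0,\Delta_i]$, minus its conditional mean. As in [12], the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ bounds the conditional mean of $e^{-td_i}$ by $\exp(t^2\mathsf E\Delta_i^2/2)$, for $t\ge0$. Therefore

$$\mathsf P(Y\le\mathsf EY/2)\le\exp\Big(-\frac{(\mathsf EY)^2}{8\sum_i\mathsf E\Delta_i^2}\Big)\le e^{-cL^{1/4}}.$$

This proves (15).

*Step 4: iteration.* By Step 1 and (13), w.o.p. $R\ge e^{-6h}$ for $h$ consecutive units of time, starting at a stopping time before $4L$. Step 2 with $b=e^{-6h}$ gives a wave of mass $e^{-6h}$ by time $5L$.

Steps 3 and 2 then multiply the mass by $c\log L=e^{\ell-C}$, in a time at most $2L+10K\sqrt L$. Before $\zeta$ the mass cannot exceed $e^K$. So w.o.p.

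$$\zeta\le5L+(2L+10K\sqrt L)\Big(\frac{K+6h}{\ell-C}+1\Big)\le\frac{2LK}{\ell-C-1}.\qquad∎$$

*The lower bound in Proposition 4.* Let $\tau$ be the first time that $|\bar y|\le N/n$. Until $\tau$, the process $e^{\kappa t}|\bar y_t|$ is a supermartingale. So w.o.p. the event $\tau>L$ implies

$$R_L\le2n|\bar y_L|\le C\sqrt\kappa\,n^{2-\kappa}R_0\le n^{-6}R_0.$$

By (13), $R_t\ge n^{-5}R_0$ on $[0,L]$ w.o.p. Hence w.o.p. $\tau\le L$ and $|z(\tau)|_1\ge n^{-6}R_0$.

After rescaling, Lemma 7 applies at $\tau$. Its conclusion lets us apply it again at the end of each block. W.o.p. each of the first $L^4$ blocks multiplies $|z|_1$ by $e^K$ in a time at most $T'=2LK/(\ell-C)$. By (13), w.o.p. these blocks extend beyond $T$, and $R$ loses at most a factor $e^{5T'}$ inside any one of them. Since $R\ge|z|_1/\sqrt n$,

$$\log\frac{R_T}{R_0}\ge K\Big(\frac{T-L}{T'}-1\Big)-5T'-CL\ge T\,\frac{\ell-C'}{2L}.$$

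This completes the proof of Proposition 4. ∎

*Proof of Theorem 3.* The law of (1) is unchanged if we write its noise as $\sqrt D(x_i\,dW_i+dW_i')$, with further independent Brownian motions $W_i'$. Write $V(\bar x)=V(0)-k_t\bar x$, where $k_t\in[k_1,k_2]$. With $k_t$ and $a_t$ evaluated along the true solution, (1) is a linear equation with bounded random coefficients and forcing $V(0)\,dt+\sqrt D\,dW_i'$.

Let $x^0$ solve this equation without the forcing, from the same initial point. Put $t_*=T/D$. Then $\mathsf E|x(t_*)-x^0(t_*)|^2$ is bounded independently of $x(0)$. The process

$$y(t)=\exp\Big(\frac1n\int_0^{t/D}a_s\,ds\Big)\,x^0(t/D)$$

solves (12) with $\kappa=k_1/D$ and $\Lambda=k_2/k_1$. For $D\le D_0=k_1/\kappa_0$, Proposition 4 gives

$$\lambda_-t_*\le\mathsf E\log\frac{R(x^0(t_*))}{R(x(0))}\le\lambda_+t_*.\tag{16}$$

Now fix $n$ and $D$. The function $F=\frac12\log(1+R(x)^2)$ has bounded drift and bounded variance rate. Its increment over $[0,t_*]$ and the logarithm in (16) are both bounded in $L^2$. By (13), their difference tends to $0$ in probability as $|x(0)|\to\infty$. So the mean increment of $F$ lies within $o(1)$ of $[\lambda_-t_*,\lambda_+t_*]$.

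Suppose $\lambda_+<0$. The chain $x(jt_*)$ then has negative mean increment of $F$ outside a compact set and bounded mean increment inside it. The noise is nondegenerate, so Foster's criterion [13] gives a unique stationary law.

Suppose $\lambda_->0$. The martingale part of $F(x(jt_*))$ has increments of bounded variance. By Kolmogorov's inequality on dyadic blocks, there is $B$ such that it stays above $-B-j\lambda_-t_*/4$ for all $j$ with probability at least $1/2$. From a high enough level, $F(x(jt_*))$ therefore tends to infinity with probability at least $1/2$. By nondegeneracy, such a level is reached almost surely from every point. Lévy's zero–one law raises the probability of escape to $1$.

The martingale part is $o(j)$ almost surely, which gives the two rates along the times $jt_*$. By the Borel–Cantelli lemma, the oscillation of $F$ between these times is also $o(j)$.

Finally, suppose that $|\bar x(t)|=O(e^{\lambda t})$ for some $0<\lambda<\lambda_-$. Then the martingale $M$ in (2) is $O(e^{\lambda t})$. Its quadratic variation is at least $Dn^{-2}\int_0^t|x|^2ds$, which grows faster than $e^{2\lambda t}$. By the law of the iterated logarithm, this has probability zero. ∎

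The argument also applies to the "social" dynamics of [2], in which each player climbs the total utility. For $V=1-\bar x$ the drift is then $1-2\bar x$, and the term $a/n$ is absent. With additive noise the soft modes perform random walks. With proportional errors they grow exponentially, at rate $D(\ell+O(1))/(2L)$, for all large $n$ and every $0<D\le D_0$.

In summary, we have found when the irrationality of individual players is relevant for the Cournot market as a whole. With unrestricted positions the threshold is $\alpha=1/2$. Up to it, the price obeys a law of large numbers. Above it, price fluctuations grow as a power of $n$. At $\alpha=1$, weak noise leaves a large market without any stationary state. Theorem 3 is asymptotic, and our proof gives no realistic value of $n_0$. The constants in Theorem 1, and the order of the price deviations when purchases are forbidden, remain to be determined.
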